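# The Gaussian Multiple-Access Relay Wiretap Channel: Secrecy Capacity Region within One Bit, and Exact Sum Capacity at a Critical Noise Level for Sufficient Relay Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple-access relay wiretap channel (MARC-WT) of Dai and Ma. Its Gaussian version has unit gains, total transmitter power $P$, relay power $P_r$, and independent noises of variances $N_r$, $N_1$ and $N_2>N_1$ at the relay, the receiver and the wiretapper. First, we give an inner bound for the discrete memoryless MARC-WT that combines noise-forward and compress-forward. We also show that the earlier decode-forward bound and one branch of the earlier compress-forward bound are invalid. Second, we compare the Gaussian secrecy sum capacity with the secrecy capacity of a single transmitter of power $P+P_r$. When $P_r$ exceeds an explicit threshold, the former is larger than, equal to, or smaller than the latter according as $N_2$ is smaller than, equal to, or larger than $N_1+P+PN_1/N_r$. For such $P_r$, this determines the sum capacity exactly at the critical noise level. Finally, for all parameters of the Gaussian model, we determine the whole secrecy capacity region within one bit.

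## I. Introduction

Wyner [2] showed that a message can be delivered reliably while being hidden from a wiretapper with a degraded channel. The Gaussian case was solved in [3] and the general case in [4]. Three later lines of work are relevant here.

- For the multiple-access wiretap channel, Tekin and Yener [5] obtained Gaussian inner bounds and the sum capacity of the degraded model. Yassaee and Aref [6] proved a discrete memoryless inner bound under strong secrecy.

- For one transmitter and a trusted relay, the known results are of two kinds.
  - Achievable rates come from the decode-forward (DF), noise-forward (NF) and compress-forward (CF) strategies of Lai and El Gamal [7], and from the helping interferer of Tang et al. [8]. Xu et al. [9] and Yassaee, Aref and Gohari [10] added secrecy to noisy network coding [11]. These two papers are the closest predecessors of our inner bound.
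  - Capacity results are available for some channels with orthogonal components [12], and for some parameters of the Gaussian diamond-wiretap channel [13].

- For the Gaussian relay channel without secrecy, El Gamal, Gohari and Nair [15] strictly improved the cut-set bound of [14]. A gap to the known achievable rates remains.

Dai and Ma [1] introduced the MARC-WT, in which two transmitters share a trusted relay. They stated DF, NF and CF inner bounds and an outer bound for degraded channels. They neither matched these bounds nor bounded the gap.

This paper obtains capacity results for their model. First, Theorem 1 gives one inner bound that covers their NF bound and the valid branch of their CF bound. Second, Theorem 2, our main result, treats the Gaussian model under an explicit lower limit on the relay power. It identifies exactly when relay power is worth more than, as much as, or less than transmitter power, and it gives the secrecy sum capacity in the middle case. We know of no earlier exact, nonzero secrecy capacity for this model with positive powers and finite, positive noise variances, even with one transmitter. Finally, Theorem 3 determines the Gaussian region within one bit for all parameters.

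The converse splits the receiver's noise in two and uses the causality of the relay to reduce the problem to an extremal inequality. That inequality is related to Courtade's strong entropy power inequality [18]. Its proof uses the information–estimation identities of [16], [17] and a change of variables in the spirit of Rioul [19].

Logarithms are natural, so one bit is $\log2$. We write $C(x)=\frac12\log(1+x)$. For a nonempty $S\subseteq\{1,2\}$, put $X_S=(X_k)_{k\in S}$ and $R(S)=\sum_{k\in S}R_k$. For random vectors in $\mathbb R^n$, put $\langle A,B\rangle=\frac1n\mathbb E[A^{\mathsf T}B]$ and $\|A\|^2=\langle A,A\rangle$.

Section II treats the discrete memoryless model, Section III treats the Gaussian model, and Section IV concludes. The proofs are in the appendices.

## II. Discrete Memoryless Multiple-Access Relay Wiretap Channel

The channel is a law $p(y,y_r,z|x_1,x_2,x_r)$ on finite alphabets. The receiver, the relay and the wiretapper observe $Y$, $Y_r$ and $Z$, respectively.

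**Definition 1 (Code).** The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Transmitter $k$ maps $W_k$ and private randomness to $X_k^n$. The relay sends $X_{r,i}=\varphi_i(Y_r^{i-1},\Omega)$, where $\Omega$ is its private randomness. The receiver estimates both messages from $Y^n$.

**Definition 2 (Secrecy capacity).** As in [1], a rate pair is achievable if there are codes whose error probability and leakage $\frac1nI(W_1,W_2;Z^n)$ both tend to zero. The secrecy capacity region is the closure of the set of achievable pairs. The largest value of $R_1+R_2$ in it is the secrecy sum capacity $C_\Sigma$.

**Theorem 1 (Inner bound).** Fix $R_0\ge0$ and $p(q)p(x_1|q)p(x_2|q)p(x_r|q)p(\hat y_r|y_r,x_r,q)$. With every mutual information conditioned on $Q$, define

$$
\begin{aligned}
\rho_Y&=R_0+I(Y_r;\hat Y_r|X_1,X_2,X_r,Y),\\
\rho_Z&=R_0+I(Y_r;\hat Y_r|X_1,X_2,X_r,Z),\\
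F_S&=\min\{I(X_S;Y,\hat Y_r|X_{S^c},X_r),\ I(X_S,X_r;Y|X_{S^c})-\rho_Y\},\\
L_S&=\max\{I(X_S;Z),\ I(X_S,X_r;Z)-\rho_Z\}.
\end{aligned}
$$

Every nonnegative pair with $R(S)<F_S-L_S$ for all three sets $S$ is achievable. If one transmitter has a constant input and rate zero, only the individual constraint of the other transmitter is needed.

*Proof.* See Appendix A. ∎

**Remark 1.** Theorem 1 compares with the bounds of [1] as follows.

- Each bound $F_S-L_S$ is at least the corresponding bound of the CF region $\mathcal L^3$ in [1, Theorem 3]. To see this, take $R_0=R^*$. The constraint defining $\mathcal L^3$ gives $\rho_Y\le I(X_r;Y)-I(X_1,X_2,Y;\hat Y_r|X_r)$, so $F_S$ equals its first entry. It also gives $R^*\le\rho_Z\le I(X_r;Z|X_S)$, so $L_S\le I(X_S,X_r;Z)-R^*$.

- The NF bounds in [1, Theorem 2] arise with $\hat Y_r$ constant. For $\mathcal L^1$ take $R_0=R_r$. For $\mathcal L^2$ take $Q=X_r$ and $R_0=0$.

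- The DF region in [1, Theorem 1] and the CF region $\mathcal L^4$ are not achievable in general. Let $X_1,X_r$ be independent uniform bits, let $X_2$ be constant, and let $Y_r=X_1$ and $Y=Z=X_r$. Both regions contain $(\log2,0)$: use constant $V_1,V_2$ for DF and $\hat Y_r=Y_r$ for CF. Since $Y=Z$, no positive secrecy rate is possible.

## III. Gaussian Multiple-Access Relay Wiretap Channel

The Gaussian model of [1] is

$$
Y_r=X_1+X_2+Z_r,\qquad Y=X_1+X_2+X_r+Z_1,\qquad Z=X_1+X_2+X_r+Z_2 .
$$

The noises are independent, white and Gaussian, with variances $N_r,N_1,N_2>0$. The expected average input powers are at most $P_1,P_2,P_r>0$.

If $N_2\le N_1$, the wiretapper can simulate the receiver, and the region is $\{(0,0)\}$. We therefore assume $N_2>N_1$. Put $P_S=\sum_{k\in S}P_k$, $P=P_1+P_2$, and

$$
\Gamma=\frac1{N_1}+\frac1{N_r},\qquad
\theta=\frac{N_1+P+PN_1/N_r}{N_2},\qquad
f(T)=C\Big(\frac T{N_1}\Big)-C\Big(\frac T{N_2}\Big).
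$$

The strictly increasing function $f(T)$ is the secrecy capacity of one transmitter of power $T$ with no relay [3].

### A. Capacity results

In Theorem 1 take independent Gaussian inputs and $R_0=0$, and let $\hat Y_r$ be $Y_r$ plus independent Gaussian noise of variance $N_r/(e^{2\rho}-1)$. Then $\rho_Y=\rho_Z=\rho$. For every $\rho\ge C(P_r/N_2)$, we obtain the inner bound

$$
R(S)<\min\Big\{C\Big(P_S\Big(\Gamma-\frac{e^{-2\rho}}{N_r}\Big)\Big),\ C\Big(\frac{P_S+P_r}{N_1}\Big)-\rho\Big\}-C\Big(\frac{P_S}{P_{S^c}+P_r+N_2}\Big). \tag{3.1}
$$

The passage to continuous alphabets is described at the end of Appendix A.

**Theorem 2 (Secrecy sum capacity).**

(a) For all parameters,

$$
C_\Sigma\ge C\Big(\frac{P+\min\{1,\theta\}P_r}{N_1}\Big)-C\Big(\frac{P+P_r}{N_2}\Big). \tag{3.2}
$$

If $\theta>1$, then $C_\Sigma>f(P+P_r)$.

(b) Suppose that

$$
1+\frac{P_r}{N_2}\ \ge\ \max\Big\{\frac{16N_1}{N_r}\Big(1+\frac{N_1}P+\frac{N_1}{N_r}\Big)^2,\ \frac1\theta\Big\}. \tag{3.3}
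$$

Then $C_\Sigma\le f(P+\theta P_r)$.

Consequently, under (3.3), the difference $C_\Sigma-f(P+P_r)$ has the sign of $\theta-1$. In particular, if (3.3) holds and $N_2=N_1+P+PN_1/N_r$, then

$$
C_\Sigma=\frac12\log\Big(1+\frac{P_1+P_2+P_r}{N_1}\Big)-\frac12\log\Big(1+\frac{P_1+P_2+P_r}{N_2}\Big).
$$

*Proof.* See Appendix B. ∎

**Remark 2.**

- The rate (3.2) is a single-transmitter noisy network coding rate, as in [9], [10], combined with time division. The contributions of Theorem 2 are the converse (b) and the strict improvement for $\theta>1$.

- If $\theta\ge1$, $N_r\ge25N_1$ and $P\ge5N_1$, then (3.3) holds for every $P_r$.

- Some restriction is necessary. Suppose that $N_r<N_1$, and fix $p$ with $PN_1/N_r<p<P$. For small $P_r$, the DF scheme of [7] achieves $f\big(P+P_r+2\sqrt{(P-p)P_r}\big)$, whatever the value of $\theta$.

The next theorem needs no condition such as (3.3). Define

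$$
c_S=\min\Big\{C(P_S\Gamma),\ C\Big(\frac{(\sqrt{P_S}+\sqrt{P_r})^2}{N_1}\Big),\ \frac12\log\frac{N_2}{N_1}\Big\},
$$

$$
T^\circ=\max_{0\le\varrho\le1}\min\Big\{P+P_r+2\varrho\sqrt{PP_r},\ \ N_1\big(1+(1-\varrho^2)P\Gamma\big)\Big(1+\frac{(1-\varrho^2)P_r}{N_2}\Big)-N_1\Big\}.
$$

**Theorem 3 (The region within one bit).** Every achievable pair satisfies $R(S)\le c_S$ for all $S$, and also $R_1+R_2\le f(T^\circ)$. Conversely, if a nonnegative pair satisfies $R(S)\le c_S$ for all $S$, then $\big((R_1-\log2)^+,(R_2-\log2)^+\big)$ lies in the secrecy capacity region. Moreover, $C_\Sigma\ge c_{\{1,2\}}-\log2$.

*Proof.* See Appendix C. ∎

### B. Numerical examples and discussion

We use the parameters of [1]: $P_1=5$, $P_2=6$, $P_r=20$, $N_1=2$ and $N_2=14$. Then $\theta=(13+22/N_r)/14$. The NF sum rate of [1] is $1.008$ bits, and the outer bound of [1] allows a sum rate of at least $1.82$ bits.

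At $N_r=22$ we have $\theta=1$, and (3.3) holds because $17/7>3136/1331$. Hence $C_\Sigma=\frac12\log_2(77/15)$ bits exactly. The table lists this case and the four values of $N_r$ plotted in [1], in bits to three decimals.

| $N_r$ | Lower bound on $C_\Sigma$ | Upper bound on $C_\Sigma$ |
|---|---|---|
| 22 | 1.180 | 1.180 |
| 5 | 1.180 | 1.212 |
| 2.3 | 1.180 | 1.230 |
| 1.6 | 1.180 | 1.238 |
| 0 | 1.277 | 1.277 |

The three middle rows use (3.2) and $f(T^\circ)$, and their gaps are below $0.06$ bit.

The last row is an elementary boundary case. Under time division, the active transmitter reveals its codeword to the noiseless relay in one channel use of bounded amplitude, which leaks only $O(1)$ nats. The relay then sends a scaled copy of that codeword. This achieves $f((\sqrt P+\sqrt{P_r})^2)$, and (B3) below gives the converse.

The DF sum rates stated in [1] are $1.286$ bits at $N_r=1.6$ and $1.820$ bits at $N_r=0$. Both exceed the upper bounds in the table.

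## IV. Conclusion

We have determined the secrecy capacity region of the Gaussian MARC-WT within one bit. Under the relay power condition (3.3), the value $N_2=N_1+P+PN_1/N_r$ separates the channels in which relay power is worth more than transmitter power from those in which it is worth less. At that value, and under the same condition, compress-forward achieves the secrecy sum capacity. We have not determined the exact sum capacity at other noise levels, or the exact region.

## Appendix A: Proof of Theorem 1

The relay can append to both $Y_r$ and $\hat Y_r$ an independent variable of entropy $R_0$. This adds $R_0$ to the mutual informations in $\rho_Y$ and $\rho_Z$ and changes no other term. We may therefore take $R_0=0$. We also suppress $Q$, whose sequence is treated as part of the codebook.

The plan is to fix the relay's operation, evaluate the resulting channel for i.i.d. inputs, and apply a wiretap code to that channel.

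**Relay code.** Use $B$ blocks of length $n$, with independent codebooks and an index rate slightly above $I(Y_r;\hat Y_r|X_r)$. In block $j$, generate i.i.d. words $x_{r,j}^n(m)$ and conditionally i.i.d. words $\hat y_{r,j}^n(m'|m)$.

The relay sends $x_{r,j}^n(M_{j-1})$, where $M_0=1$. It then chooses $M_j$ so that $\hat y_{r,j}^n(M_j|M_{j-1})$ is jointly typical with its input and output in that block. If there is no such index, it sets $M_j=1$.

Let $\mathcal C$ denote all these codebooks. Let the transmitters' inputs be i.i.d., and let bold letters denote sequences of length $nB$.

**Information at the receiver.** Consider a relay channel with one source $X$. The noisy network coding proof [11], [21, Sec. 18.4.1] shows that this relay code, with an i.i.d. random source codebook, achieves every rate below

$$
\min\{I(X;Y,\hat Y_r|X_r),\ I(X,X_r;Y)-I(Y_r;\hat Y_r|X,X_r,Y)\}.
$$

Apply it with source $X_S$ and receiver output $(Y,X_{S^c})$. The message and the source codebook affect the outputs only through $\mathbf X_S$. Hence Fano's inequality and data processing give

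$$
I(\mathbf X_S;\mathbf Y|\mathbf X_{S^c},\mathcal C)\ge nB(F_S-\epsilon). \tag{A1}
$$

Here $\epsilon>0$ can be made arbitrarily small by taking the rate and typicality margins small, then $B$ large, then $n$ large.

**Equivocation analysis.** Fix $j\ge2$ and write $M=M_{j-1}$. Let $\mathcal F$ consist of $\mathcal C$, the indices $M_0,\dots,M_{j-2}$, and all channel inputs and wiretapper outputs in blocks before $j$. The law $\pi$ of $M$ given $\mathcal F$ does not depend on the codebook of block $j$.

Let $\mathcal E$ be the event that the sequences of $(X_1,X_2,X_r,Z,Y_r,\hat Y_r)$ in block $j-1$ are jointly typical. The covering and conditional typicality lemmas give $\Pr(\mathcal E)\to1$.

Given $\mathcal F$, the relay's observation in that block has law $\prod p(y_r|x_1,x_2,x_r,z)$. Counting typical sequences gives $\Pr(M=m,\mathcal E|\mathcal F)\le e^{-n(\rho_Z-\epsilon)}$ for every $m$. At most $e^{n(\rho_Z-2\epsilon)}$ indices have $\pi(m)>e^{-n(\rho_Z-2\epsilon)}$. Therefore

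$$
\Pr\big(\pi(M)>e^{-n(\rho_Z-2\epsilon)}\big)\le\Pr(\mathcal E^c)+e^{-n\epsilon}\to0. \tag{A2}
$$

In block $j$, put $\imath=\log\frac{p(Z^n|X_S^n,X_r^n)}{p(Z^n|X_S^n)}$, computed from the product laws. Averaging over the unsent relay words with Jensen's inequality gives

$$
\begin{aligned}
I(M;Z^n|X_S^n,\mathcal F)&\ge-\mathbb E\log\big(\pi(M)+e^{-\imath}\big)\\
&\ge\mathbb E\min\{-\log\pi(M),\imath\}-\log2\\
&\ge n\big(\min\{\rho_Z,I(X_r;Z|X_S)\}-3\epsilon\big).
\end{aligned}
$$

The last step uses (A2) and the convergence $\imath/n\to I(X_r;Z|X_S)$ in $L^1$.

Also $H(Z^n|M,X_S^n,\mathcal F)=nH(Z|X_S,X_r)$. Since conditioning reduces entropy, summing over $j\ge2$ yields

$$
H(\mathbf Z|\mathbf X_S,\mathcal C)\ge n(B-1)\big(H(Z|X_S,X_r)+\min\{\rho_Z,I(X_r;Z|X_S)\}-3\epsilon\big).
$$

Averaged over $\mathcal C$, each wiretapper symbol has law $p(z)$, so $H(\mathbf Z|\mathcal C)\le nBH(Z)$. For large $B$ it follows that

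$$
I(\mathbf X_S;\mathbf Z|\mathcal C)\le nB(L_S+4\epsilon). \tag{A3}
$$

**Outer code.** A memoryless multiple-access wiretap channel whose inputs are independent given a public time-sharing variable $Q'$ supports all pairs with

$$
R(S)<I(X_S;Y|X_{S^c},Q')-I(X_S;Z|Q')\quad\text{for all }S .
$$

This is proved by random coding in [6], and in [4] for one transmitter. Apply it to independent repetitions of the length-$nB$ channel above, with $Q'=\mathcal C$. Then (A1) and (A3) prove the theorem. ∎

**Gaussian alphabets.** We use the usual discretization [21, Sec. 3.4.1]. Reduce the powers slightly and quantize the inputs, $Y_r$, $\hat Y_r$, $Y$ and $Z$ finely. This changes each mutual information by an arbitrarily small amount. The inputs are now bounded, so by the law of large numbers and Markov's inequality the outer code can be chosen to meet the power constraints as well.

It remains to account for the wiretapper seeing $Z$ rather than its quantization $[Z]$. The sum $A=X_1+X_2+X_r$ takes finitely many values, and $Z_2$ is independent of everything else. The additional leakage is therefore at most $\sum_iI(A_i;Z_i|[Z_i])$. By Dini's theorem, each term tends to zero uniformly in the law of $A_i$ as the quantizer of $Z$ is refined.

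## Appendix B: Proof of Theorem 2

Put $q=N_2/(P_r+N_2)$ and $T^*=P+\theta P_r$. Direct multiplication gives

$$
C\big(P(\Gamma-q/N_r)\big)+C(P_r/N_2)=C(T^*/N_1). \tag{B1}
$$

### Proof of (a)

Let transmitter $k$ use power $P$ during a fraction $P_k/P$ of the time, with independent codes in the two periods. Then every secrecy rate for one transmitter of power $P$ is an achievable sum rate. With $\rho=C(P_r/N_2)$, the bound (3.1) and the identity (B1) give (3.2).

Now let $\theta>1$ and $T=P+P_r$. We combine compression with two-slot linear relaying, a device from [20]. Group the channel uses in pairs. The relay sends $U+\eta\,(0,Y_{r,1})$, where $Y_{r,1}$ is its observation in the first slot. Regard $U\in\mathbb R^2$ as the relay input of a new memoryless channel. Take independent Gaussian inputs with

$$
\operatorname{Cov}X=P\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad
\operatorname{Cov}U=\begin{pmatrix}P_r&-\tau P\\-\tau P&P_r-\eta^2(P+N_r)\end{pmatrix}.
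$$

For small $\tau$ and $\eta$ these covariances are valid and meet the power constraints.

Compress as in (3.1), but with $\rho$ slightly below $C(P_r/N_2)$. By (B1) and $\theta>1$, the second entries of $F_S$ and $L_S$ are the only active ones at $\tau=\eta=0$. By continuity they remain so for small $\tau$ and $\eta$. Theorem 1 then gives the rate per pair

$$
h(Y)-h(Z)+\big[h(Z|X,U)-h(Y|X,U)+\rho_Z-\rho_Y\big].
$$

The bracket depends only on the noises and on $\eta$. It is smooth in $\eta$. It is also even, as one sees by negating the relay noise and the compression noise in the first slot.

The sum of the transmitted signals has covariance

$$
TI+\eta P\begin{pmatrix}0&1\\1&2\tau\end{pmatrix}.
$$

The rate per channel use is therefore $f(T)+\eta\tau Pf'(T)+O(\eta^2)$. For a fixed small $\tau>0$ and a sufficiently small $\eta>0$, this exceeds $f(T)$.

### Proof of (b)

We use the following inequality, which is proved in Appendix D.

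**Lemma 1.** Let $X\in\mathbb R^n$ satisfy $\|X\|^2\le P$, and let $b,\gamma>0$. Let $U=bX+N$, where $N$ is standard Gaussian and independent of $X$. Let $X\to U\to J$ be a Markov chain. Let $G$ be $X$ plus white Gaussian noise of variance $1/\gamma$, independent of $(X,U,J)$. Put $\alpha_0=1/P+b^2+\gamma$. If $0<\delta\le\gamma^3/(13\alpha_0^2)$ and $a=\delta/(\alpha_0-\delta)$, then

$$
\frac1nI(X;G,J)\le C\big(P(b^2+\gamma-\delta)\big)+a\Big(\frac1nI(U;J|X)-\frac12\log\frac{b^2}\delta\Big).
$$

Fix any code. From now on, letters denote vectors of length $n$, and $X=X_1+X_2$. Subtract the mean of $X$ from $X$ and from all outputs. The transmitters are independent, so $\|X\|^2\le P$.

**Step 1: Degradedness.** Reliability and secrecy depend only on the marginal channels. We may thus take $Z$ to be $Y$ plus independent Gaussian noise of variance $N_2-N_1$. Then

$$
I(W_1,W_2;Y)-I(W_1,W_2;Z)=I(W_1,W_2;Y|Z)\le I(X;Y|Z).
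$$

By Fano's inequality, it suffices to bound $\bar R=\frac1n[I(X;Y)-I(X;Z)]$.

Define $r(g)=\frac1nI(X_r;\sqrt g\,X_r+N_0|X)$, where $N_0$ is an independent standard Gaussian vector. The derivative of $r$ is half a conditional minimum mean-square error [16], so $r$ is nondecreasing and concave. Put $r_k=r(1/N_k)$ for $k=1,2$. Then $r_2\le r_1$ and $r_2\le C(P_r/N_2)$.

Define $T\ge0$ by $h(Z)=\frac n2\log2\pi e(T+N_2)$. Then

$$
\bar R=\tfrac1nI(X;Y)+r_2-C(T/N_2). \tag{B2}
$$

The entropy power inequality gives $h(Y)\le\frac n2\log2\pi e(T+N_1)$. Hence $\frac1nI(X;Y)\le C(T/N_1)-r_1$, and

$$
\bar R\le f(T)-(r_1-r_2). \tag{B3}
$$

**Step 2: Splitting the receiver's noise.** Let $G$ and $V$ be observations of $X$ in independent white Gaussian noises of variances $16N_1/15$ and $16N_1$. We may realize $X+Z_1$ as $(15G+V)/16$. With $J=X_r+V/16$, we have $Y=J+15G/16$. Thus $I(X;Y)\le I(X;G,J)$.

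Put

$$
\gamma=\frac{15}{16N_1},\qquad b^2=\frac1{N_r}+\frac1{16N_1},\qquad
U=\frac1b\Big(\frac{Y_r}{N_r}+\frac V{16N_1}\Big),\qquad N'=V-\frac Ub .
$$

Then $b^2+\gamma=\Gamma$, and $U-bX$ is standard Gaussian. The vector $N'$ is white Gaussian with variance $16N_1/(N_rb^2)$, and it is independent of $(X,U,G,\Omega)$. Moreover,

$$
V=\frac Ub+N',\qquad Y_r=\frac Ub-\frac{N_r}{16N_1}N' .
$$

So $J$ is a function of $(U,N',\Omega)$, and $X\to U\to J$ is a Markov chain.

Because the relay is strictly causal, $J^{i-1}$ and $X_{r,i}$ are functions of $(U,\Omega,N'^{\,i-1})$. Hence

$$
h(J|U,X)\ge\sum_ih(N_i'/16)=\frac n2\log\frac{2\pi eN_1}{16N_rb^2}.
$$

On the other hand, $h(J|X)=nr(16/N_1)+\frac n2\log(2\pi eN_1/16)$. Subtracting gives

$$
\tfrac1nI(U;J|X)\le r(16/N_1)+\tfrac12\log(N_rb^2). \tag{B4}
$$

**Step 3: Applying the lemma.** Put $u=N_1/N_r$, $A=1+N_1/P+u$ and $\delta=q/N_r$. Condition (3.3) says that $16uqA^2\le1$ and $q\le\theta$. Since $\alpha_0=A/N_1$,

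$$
13\delta\alpha_0^2\le\frac{13}{16N_1^3}<\gamma^3 .
$$

Lemma 1 therefore applies, with $a=uq/(A-uq)\le uq$. Together with (B4), it gives

$$
\tfrac1nI(X;Y)\le C\big(P(\Gamma-\delta)\big)+a\big[r(16/N_1)-C(P_r/N_2)\big].
$$

By the concavity of $r$, the bracket is at most

$$
r(16/N_1)-r_2\le\frac{16N_2-N_1}{N_2-N_1}(r_1-r_2).
$$

Next, $N_2=PA/\theta\le PA/q$, and (B1) gives $T^*+N_1=P(A-uq)/q$. Consequently

$$
16aN_2\le16uqA\cdot\frac Pq\le\frac Pq\le T^*+N_1 .
$$

Put $k=(T^*+N_1)/(N_2-N_1)$. We have shown that $\frac1nI(X;Y)\le C(P(\Gamma-\delta))+k(r_1-r_2)$. By (B1) and (B2),

$$
\bar R\le C(T^*/N_1)-C(T/N_2)+k(r_1-r_2). \tag{B5}
$$

**Step 4: Combining the bounds.** Adding $k$ times (B3) to (B5) cancels $r_1-r_2$:

$$
(1+k)\bar R\le C(T^*/N_1)+kC(T/N_1)-(1+k)C(T/N_2).
$$

The derivative of the right side in $T$ has the sign of $k(N_2-N_1)-(T+N_1)=T^*-T$. Its maximum is therefore $(1+k)f(T^*)$. This proves (b).

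The remaining assertions follow from (a), (b) and the strict monotonicity of $f$. ∎

## Appendix C: Proof of Theorem 3

**Outer bounds.** The first two entries of $c_S$ are the cut-set bounds [14], [21], evaluated using the independence of the transmitters. The third follows from (B3), since $f<\frac12\log(N_2/N_1)$.

For the last bound we track a correlation coefficient, as in [13], [14]. In the notation of Appendix B, define $\varrho\in[-1,1]$ by $\langle X,X_r\rangle=\varrho\sqrt{PP_r}$. Then $T\le P+P_r+2|\varrho|\sqrt{PP_r}$, and

$$
\big\|X-\varrho\sqrt{P/P_r}\,X_r\big\|^2\le(1-\varrho^2)P,\qquad
\big\|X_r-\varrho\sqrt{P_r/P}\,X\big\|^2\le(1-\varrho^2)P_r .
$$

Causality, the Gaussian maximum entropy bound and concavity give

$$
I(X;Y)\le\sum_iI(X_i;Y_i,Y_{r,i}|X_{r,i})\le nC\big((1-\varrho^2)P\Gamma\big),\qquad
r_2\le C\big((1-\varrho^2)P_r/N_2\big).
$$

Let $T'$ be the second entry of the minimum defining $T^\circ$. By (B2) and (B3),

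$$
\bar R\le C\big(\min\{T,T'\}/N_1\big)-C(T/N_2)\le f(\min\{T,T'\})\le f(T^\circ).
$$

**The gap.** Quantizing near the noise level gives a constant gap in networks without secrecy [11], [22]. Here the quantization must also be fine enough to randomize the relay signal. In (3.1) we therefore take $e^{2\rho}=\max\{3/2,\ 1+P_r/N_2\}$.

Enlarge the subtracted term in (3.1) to $C(P_S/(P_r+N_2))$, so that the estimates also hold when the other transmitter is silent. Let $R'$ and $R''$ be the two resulting bounds on $R(S)$, and put $\kappa=e^{-2c_S}$.

Since $\Gamma-e^{-2\rho}/N_r\ge\max\{\Gamma/3,\ 1/N_1\}$,

$$
e^{-2R'}\le\frac{1+P_S/N_2}{1+P_S(\Gamma-e^{-2\rho}/N_r)}\le\frac3{1+P_S\Gamma}+\frac{N_1}{N_2}\le4\kappa .
$$

Put $x=N_1+P_S+P_r$. Then $e^{-2R''}=e^{2\rho}\big(1+\frac{P_S}{P_r+N_2}\big)\frac{N_1}x$, and $N_1\le\kappa(x+2\sqrt{P_SP_r})\le2\kappa x$. There are two cases.

- If $e^{2\rho}=1+P_r/N_2$, then $e^{-2R''}\le N_1/x+N_1/N_2\le3\kappa$.

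- If $e^{2\rho}=3/2$, then $2\sqrt{P_SP_r}\le\frac23P_S+\frac32P_r$ gives
$$
e^{-2R''}\le\frac32\kappa\,\frac{x+2\sqrt{P_SP_r}+P_S}x\le\frac32\cdot\frac83\kappa=4\kappa .
$$

So each bound in (3.1) is at least $c_S-\log2$. Silence any transmitter with $R_k\le\log2$, apply Theorem 1, and take the closure. This proves the claim about the region. The same estimates for one transmitter of power $P$, combined with time division, give the claim about $C_\Sigma$. ∎

## Appendix D: Proof of Lemma 1

We may assume that $I(U;J|X)<\infty$. Rescaling $X$ divides $1/P$, $b^2$, $\gamma$ and $\delta$ by a common factor and leaves the claim unchanged. We therefore assume $\alpha_0=1$. Then

$$
0<\gamma<1,\qquad \delta\le\gamma^3/13,\qquad 1+a=\frac1{1-\delta}=\frac a\delta .
$$

Write $s_0=b^2+\gamma$. For a random vector $A$ and an observation $O$, put

$$
v(A|O)=\|A-\mathbb E[A|O]\|^2,\qquad \hat h(A|O)=\tfrac1nh(A|O)-\tfrac12\log2\pi e .
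$$

The maximum entropy bound reads $v\ge e^{2\hat h}$.

We deform the observation $G$ in two stages. If $X$ is not Gaussian, the first stage produces a gain and the second a loss. The point of switching is chosen so that the gain covers the loss.

**Step 1: Preliminaries.** Let $\Sigma$ be the posterior covariance of $X$ given $\sqrt sX$ plus standard Gaussian noise, and let $m(s)=\frac1n\mathbb E\operatorname{tr}\Sigma$. For $s>0$, we have $m'(s)=-\frac1n\mathbb E\operatorname{tr}\Sigma^2$ by [17]. Put

$$
\alpha=s+1/P,\qquad D(s)=\alpha-\alpha^2m(s).
$$

Linear estimation gives $m\le1/\alpha$. Hence

$$
D(s)\ge0,\qquad D'(s)=\tfrac1n\mathbb E\operatorname{tr}(\alpha\Sigma-I)^2\ge0. \tag{D1}
$$

For a positive semidefinite matrix

$$
\Lambda=\begin{pmatrix}s-b^2&b-\beta\\ b-\beta&\nu\end{pmatrix},
$$

let $G_\Lambda$ consist of the pairs $\Lambda^{1/2}(X_i,U_i)^{\mathsf T}$ observed in fresh standard Gaussian noise. Put $O=(G_\Lambda,J)$. The original observation $G$ corresponds to $(s,\beta,\nu)=(s_0,b,0)$.

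Up to a factor depending only on $G_\Lambda$, the density of $(U,G_\Lambda)$ given $X=x$ is

$$
\exp\Big(-\frac s2|x|^2+\beta x^{\mathsf T}u-\frac{1+\nu}2|u|^2+g_1^{\mathsf T}x+g_2^{\mathsf T}u\Big), \tag{D2}
$$

where $g_1$ and $g_2$ are linear in $G_\Lambda$. Put $\Delta=\beta^2/(1+\nu)$. By (D2), $(U,G_\Lambda)$ and $G_\Lambda$ are Gaussian observations of $X$ with signal-to-noise ratios $s$ and $s-\Delta$. Given $(X,G_\Lambda)$, the vector $U$ is Gaussian with mean $(\beta X+g_2)/(1+\nu)$ and covariance $I/(1+\nu)$. Therefore

$$
v(\alpha X-\beta U|G_\Lambda)=(\alpha-\Delta)^2m(s-\Delta)+\Delta=\alpha-D(s-\Delta).
$$

Let $\tilde X=\mathbb E[X|U,G_\Lambda]$, which also equals $\mathbb E[X|U,O]$. Subtracting $\alpha^2m(s)=\alpha-D(s)$ from the last display gives $v(\alpha\tilde X-\beta U|G_\Lambda)$. Conditioning on $J$ can only reduce $v$, so

$$
v(\alpha X-\beta U|O)\le\alpha-D(s-\Delta),\qquad
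v(\alpha\tilde X-\beta U|O)\le D(s)-D(s-\Delta). \tag{D3}
$$

Define

$$
\mathcal I=\tfrac1nI(X;O),\qquad h_0=\hat h(U|X,O),\qquad c=v(U|X,O),
$$

$$
\xi=X-\mathbb E[X|O],\qquad \omega=\mathbb E[U|X,O]-\mathbb E[U|O].
$$

The mutual information of a linear Gaussian channel is continuous in $\Lambda\succeq0$. For $\Lambda\succ0$, its gradient in $\Lambda$ is half the error covariance matrix [16]. Apply this conditionally to the last two terms of

$$
I(X;O)=I(X;J)+I(X,U;G_\Lambda|J)-I(U;G_\Lambda|X,J).
$$

We obtain

$$
2\,d\mathcal I=\|\xi\|^2ds-2\langle\xi,\omega\rangle d\beta+\|\omega\|^2d\nu,\qquad 2\,dh_0=-c\,d\nu. \tag{D4}
$$

**Step 2: First stage.** For $0\le y<\gamma$, take

$$
s=s_0-y,\qquad \alpha=1-y,\qquad \beta=b,\qquad \nu=\frac{b^2y}{\delta\alpha},\qquad \sigma=\frac{\delta\alpha}{b^2}.
$$

Define

$$
\Psi(y)=\mathcal I+ah_0-\tfrac12\log\big(P\alpha(1-\delta)\big)-\tfrac a2\log\sigma .
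$$

At $y=0$ we have $h_0=-\frac1nI(U;J|X)$, so the lemma is the statement $\Psi(0)\le0$.

Since $d\nu/dy=b^2/(\delta\alpha^2)$, (D4) gives

$$
2\alpha^2\Psi'=-\|\alpha\xi\|^2+\frac{\|b\omega\|^2}\delta+(1+a)(\alpha-b^2c).
$$

The first inequality in (D3) says that $\alpha-b^2c\ge\|\alpha\xi-b\omega\|^2+D(s-\Delta)$. Substituting and completing the square,

$$
2\alpha^2\Psi'\ge\frac{1+a}\delta\|\delta\alpha\xi-b\omega\|^2+(1+a)D(s-\Delta)\ge(1+a)D(s-\Delta). \tag{D5}
$$

Put $t=3\gamma/5$ and $D_*=D(s_0-t)$. Along this path $\Delta\le\delta(1-y)/y$. So $D(s-\Delta)\ge D_*$ whenever $y+\delta(1-y)/y\le t$. This holds between the roots $y_\pm$ of $y^2-(t+\delta)y+\delta$. The roots lie in $(0,t]$ and satisfy

$$
(1-y_+)(1-y_-)=1-t,\qquad y_+-y_-=\sqrt{(t+\delta)^2-4\delta}\ge\gamma\sqrt{\tfrac9{25}-\tfrac4{13}}>\frac\gamma5 .
$$

Integrating (D5) gives, for every $y_1\in[t,\gamma)$,

$$
\Psi(y_1)-\Psi(0)\ge\frac{(1+a)D_*}{2(1-t)}\cdot\frac\gamma5 . \tag{D6}
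$$

**Step 3: The switching point.** Put $w=3\gamma/10$ and $\lambda=D_*/w$. Let $s_1=s_0-y_1$ minimize $D(s)-\lambda s$ on $[0,s_0-t]$. If $D_*=0$, take $y_1=t$.

Comparison with the right endpoint gives $0\le D(s_1)\le\lambda(t+w-y_1)$. Thus $0.6\gamma\le y_1\le0.9\gamma$. Since $t+w<1$, the ratio $(t+w-y)/(1-y)$ decreases in $y$. This fact and the minimality of $s_1$ give

$$
\frac{D(s_1)}{1-y_1}\le\frac{D_*}{1-t},\qquad D'(s_1)\le\lambda,\qquad D(s_1)-D(s)\le\lambda(s_1-s)\quad(0\le s\le s_1). \tag{D7}
$$

**Step 4: Second stage.** Freeze $s$, $\alpha$, $\nu$ and $\sigma$ at their values for $y=y_1$, and let $\beta$ range over $[0,b]$. Then $\Lambda\succ0$ throughout, because

$$
(\gamma-y_1)\nu\ge0.09\,\gamma^2b^2/\delta>b^2 .
$$

By (D4), $h_0$ is constant on this path. Put $H(\beta)=\hat h(U|O)$. Since $J$ depends on $(X,G_\Lambda)$ only through $U$,

$$
\mathcal I=\tfrac1nI(X;U,G_\Lambda)-H(\beta)+h_0. \tag{D8}
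$$

The first term on the right depends only on $s$ and is at most $\frac12\log(P\alpha)$. Hence (D4) gives $H'(\beta)=\langle\xi,\omega\rangle$. At $\beta=0$ the density (D2) factorizes, so $H(0)=h_0$.

The quantity $\langle\xi,\omega\rangle$ is the normalized conditional covariance of $\tilde X$ and $U$ given $O$. By polarization,

$$
4\alpha\beta H'=v(\alpha\tilde X+\beta U|O)-v(\alpha\tilde X-\beta U|O). \tag{D9}
$$

Fix $G_\Lambda$ and $\beta>0$. By (D2), the map $u\mapsto\alpha\tilde X+\beta u$ is smooth, with positive definite Jacobian $\beta(I+\alpha\Sigma)$. It is therefore injective. The change of variables formula and the maximum entropy bound give

$$
v(\alpha\tilde X+\beta U|O)\ge4\beta^2e^{2H-2\ell},\qquad
\ell=-\frac1n\mathbb E\log\det\frac{I+\alpha\Sigma}2 .
$$

The law of $\Sigma$ depends only on $s$, so $\ell$ does not depend on $\beta$.

For $z\ge-\frac12$ we have $-\log(1+z)\le-z+\frac45z^2$. Indeed, $(z-\log(1+z))/z^2$ is decreasing, and its value at $-\frac12$ is $4\log2-2<\frac45$. Apply this to the eigenvalues of $(\alpha\Sigma-I)/2$. By (D1) and (D7),

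$$
\ell\le\frac{D(s_1)}{2\alpha}+\frac{D'(s_1)}5\le\frac{D_*}{2(1-t)}+\frac\lambda5 . \tag{D10}
$$

By (D3) and (D7), the subtracted term in (D9) is at most $\lambda\beta^2/(1+\nu)$. Hence

$$
H'\ge\frac\beta\alpha\Big(e^{2H-2\ell}-\frac\lambda{4\nu}\Big).
$$

Let $p(\beta)=1/\sigma-\beta^2/\alpha$, which decreases from $1/\sigma$ to $(1-\delta)/\sigma$. Put $K=p\,(H+\frac12\log p)$. From $p'=-2\beta/\alpha$ and $pe^{2H-2\ell}\ge1+2H+\log p-2\ell$, we get

$$
K'\ge-\frac\beta\alpha\Big(2\ell+\frac\lambda{4\sigma\nu}\Big).
$$

Integrate over $[0,b]$, using $\sigma b^2/\alpha=\delta$ and $b^2/(\alpha\nu)=\delta/y_1$. The result is

$$
\sigma\big(K(0)-K(b)\big)\le\delta\Big(\ell+\frac\lambda{8y_1}\Big). \tag{D11}
$$

**Step 5: Comparing gain and loss.** By (D8) at $\beta=b$,

$$
\Psi(y_1)\le(1+a)\Big(h_0-\frac12\log\sigma\Big)-\Big(H(b)+\frac12\log\frac{1-\delta}\sigma\Big)=(1+a)\sigma\big(K(0)-K(b)\big).
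$$

Now use (D10), (D11) and $y_1\ge t$:

$$
\begin{aligned}
\Psi(y_1)&\le(1+a)\delta D_*\Big(\frac1{2(1-t)}+\frac1{5w}+\frac1{8tw}\Big)\\
&=\frac{(1+a)D_*}{2(1-t)}\;\delta\Big(\frac15+\frac1{2\gamma}+\frac{25}{18\gamma^2}\Big)\\
&\le\frac{(1+a)D_*}{2(1-t)}\cdot\frac{2.1\,\gamma}{13}.
\end{aligned}
$$

Since $2.1/13<1/5$, comparison with (D6) gives $\Psi(0)\le0$. ∎

## References

[1] B. Dai and Z. Ma, "Multiple-access relay wiretap channel," arXiv:1403.7883, 2014.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

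[6] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *Proc. IEEE Inf. Theory Workshop*, 2010.

[7] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397.

[9] P. Xu, Z. Ding, X. Dai and K. Leung, "On the application of noisy network coding to the relay-eavesdropper channel," arXiv:1203.5602.

[10] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730.

[11] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] V. Aggarwal, L. Sankar, A. R. Calderbank and H. V. Poor, "Secrecy capacity of a class of orthogonal relay eavesdropper channels," arXiv:0812.2275.

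[13] S.-H. Lee and A. Khisti, "The degraded Gaussian diamond-wiretap channel," arXiv:1504.05900.

[14] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[16] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] T. A. Courtade, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[19] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

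[20] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[22] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
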